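# Saturation of the Approximation of the Set of Integrable Trajectories of Urysohn Systems with Limited Control Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control-affine Urysohn integral equation with controls from a ball of $L_2$ is considered under the Lipschitz and smallness conditions of Huseyin, Huseyin and Guseinov. Lower bounds are proved for the Hausdorff error of approximating its set of trajectories by means of piecewise-constant controls. They hold for each individual system outside explicit degenerate cases, with constants depending on the system. On a cube, uniform partitions of mesh $\Delta$ give the error $o(\Delta^2)$ only if constant controls already generate all trajectories. Unless the set of trajectories is a point or an arc, any $Q$ prescribed control values leave an error of at least $cQ^{-2}$, and the lattice of values with step $\delta$ leaves an error of exact order $\delta^2$. For scalar controls and a bounded control kernel, the order $Q^{-2}$ is attained.

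## 1. Introduction

The set of trajectories of a control system is usually computed by replacing the admissible controls with simpler ones. It is then natural to ask how small the resulting error can be. A worst-case example does not settle this question, since it leaves open that other systems are approximated much faster. In approximation theory the stronger answer is a saturation theorem: a certain order of convergence can be exceeded only in trivial cases. For instance, a function approximated with error $o(1/N)$ by step functions on $N$ equal intervals is constant (see [1]).

For systems with integral constraints on the controls, approximations by finitely many piecewise-constant controls are constructed in [2]–[5]. Paper [5] treats the Urysohn equation with $L_2$ trajectories, whose set of trajectories is compact by [6]. The controls are truncated at a level $\alpha$ and averaged over cells of diameter $\Delta$. Their norms are then rounded with step $\delta$ and their directions with accuracy $\sigma$. Convergence is proved, the last two errors being estimated by multiples of $\delta$ and $\alpha\sigma$. Lower estimates are not given.

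For differential inclusions with geometric constraints, second order approximations were obtained by Veliov [7], [8], who also found a second order barrier for schemes of Runge–Kutta type. Reachability of individual targets by piecewise-constant controls is studied in [9]. The order $Q^{-2/m}$ for quadratic quantization in $\mathbb R^m$ is classical (see [10]), and mean-preserving rounding, which is used below, is the basis of dual quantization [11].

In this paper saturation theorems are proved for the nonlinear systems of [5], under exactly the conditions assumed there. The constants depend on the system.

* Let the domain be a cube, and suppose that constant controls do not generate all trajectories. Then, for every $N$, one of the uniform partitions with $N$ or $N+1$ cells per edge has error at least $cN^{-2}$.
* Suppose that the set of trajectories is neither a point nor an arc. Then, whatever the partition, any $Q$ control values leave an error of at least $cQ^{-2}$. Values from the cubic lattice with step $\delta\le1$ leave an error of at least $c\delta^2$.
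* The terms of orders $\delta$ and $\alpha\sigma$ in [5] can always be replaced by terms of orders $\delta^2$ and $\sigma^2$. Thus, for scalar controls, $\delta^2$ is the true order for every system whose set of trajectories is neither a point nor an arc.

For a linear system the set of trajectories is an ellipsoid, and such lower bounds can be read from its support function. Here the set need not be convex, the equation need not be differentiable in the state, and the rank of the control operator may vary from one trajectory to another. In particular, Polyak's convexity principle [12] does not apply. The main tool is a nonlinear counterpart of the theorem of Straszewicz and Klee (see [13]) that a compact convex set is the closed convex hull of its exposed points.

The paper has the following structure. Section 2 contains the conditions on the system and auxiliary propositions. Section 3 contains the theorem on exposed controls (Theorem 3.1), the saturation theorems (Theorems 3.2 and 3.3), the upper estimates (Theorem 3.4), and examples.

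## 2. The System's Description

Let $E\subset\mathbb R^k$ be a compact set of Lebesgue measure $\mu(E)>0$, and let $\lambda,\rho>0$. The system is

$$x(\xi)=f(\xi,x(\xi))+\lambda\int_E\big[K_1(\xi,s,x(s))+K_2(\xi,s,x(s))u(s)\big]\,ds, \tag{2.1}$$

where $x(\xi)\in\mathbb R^n$ and the control belongs to
$$V_\rho=\{u\in L_2(E;\mathbb R^m):\|u\|\le\rho\}.$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for $L_2$ norms and operator norms, and $a_+=\max\{a,0\}$.

The functions $f,K_1,K_2$ are measurable for each fixed $x$. The following conditions from [5] are assumed throughout.

**2.A.** $f(\cdot,0)\in L_2$, and $f(\xi,\cdot)$ is Lipschitz with constant $\kappa_0$ for almost all $\xi$.

**2.B.** $K_1(\cdot,\cdot,0)\in L_2$, and $K_1(\xi,s,\cdot)$ is Lipschitz with constant $\gamma_1(\xi,s)$ for almost all $(\xi,s)$, where $\kappa_1=\|\gamma_1\|<\infty$.

**2.C.** $K_2(\cdot,\cdot,0)\in L_2$, and $K_2(\xi,s,\cdot)$ is Lipschitz with constant $\kappa_2$ for almost all $(\xi,s)$.

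**2.D.** $6(q_0^2+q_1^2+q_2^2)<1$, where $q_0=\kappa_0$, $q_1=\lambda\kappa_1$, $q_2=\lambda\rho\kappa_2\mu(E)^{1/2}$.

Denote $q=q_0+q_1+q_2$. The Cauchy–Schwarz inequality with the vectors $(1,1,1)$ and $(1,1,2)$ gives

$$q<\frac1{\sqrt2},\qquad \vartheta:=\frac{q_2}{1-q}<1. \tag{2.2}$$

Condition 2.D will be used only through (2.2).

Write the right-hand side of (2.1) as $H(x,u)=\Phi(x)+T(x)u$, where
$$(T(x)u)(\xi)=\lambda\int_EK_2(\xi,s,x(s))u(s)\,ds.$$
The operator $T(x)$ is Hilbert–Schmidt for each $x\in L_2(E;\mathbb R^n)$. Conditions 2.A–2.C give, for $u\in V_\rho$,

$$\|T(x)-T(y)\|\le\frac{q_2}{\rho}\|x-y\|,\qquad \|H(x,u)-H(y,u)\|\le q\|x-y\|. \tag{2.3}$$

Hence each $u\in V_\rho$ generates exactly one trajectory $x_u=H(x_u,u)$. We put $T_u=T(x_u)$. For $U\subset V_\rho$ let
$$Z(U)=\{x_u:u\in U\},\qquad Z_\rho=Z(V_\rho),\qquad e(U)=\sup_{u\in V_\rho}\inf_{v\in U}\|x_u-x_v\|.$$
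Thus $e(U)$ is the Hausdorff distance between $Z_\rho$ and $Z(U)$, and $e(\emptyset)=+\infty$.

**Proposition 2.1.** *For all $u,v\in V_\rho$,*

$$(1-q)\|x_v-x_u\|\le\|T_u(v-u)\|\le(1+q)\|x_v-x_u\|, \tag{2.4}$$

$$\langle x_v-x_u,\,T_u(v-u)\rangle\ge(1-q)\|x_v-x_u\|^2. \tag{2.5}$$

*If $x_v\ne x_u$, the angle between $x_v-x_u$ and $T_u(v-u)$ is at most $\arcsin q$. The set $Z_\rho$ is compact, connected and locally connected.*

*Proof.* We have
$$x_v-x_u-T_u(v-u)=H(x_v,v)-H(x_u,v),$$
and the norm of this vector is at most $q\|x_v-x_u\|$. This gives (2.4), (2.5) and the bound on the angle.

Since $T_u$ is compact, (2.4) shows that $u\mapsto x_u$ is continuous from the weak topology of $V_\rho$ to the norm topology. In the weak topology $V_\rho$ is compact, connected and locally connected. These properties together pass to continuous images in Hausdorff spaces. ∎

In particular, the number
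$$L=\lambda\sup_{x\in Z_\rho}\Big(\int_E\int_E|K_2(\xi,s,x(s))|^2\,ds\,d\xi\Big)^{1/2}$$
is finite, and $\|T_u\|\le L$. By (2.3) and (2.4), the maps $u\mapsto x_u$ and $u\mapsto T_u$ are Lipschitz on $V_\rho$.

**Definition 2.1.** A control $u$ is called *exposed* if $\|u\|=\rho$ and $u=T_u^*\phi$ for some $\phi\in L_2(E;\mathbb R^n)$. The function $\phi$ is called a *multiplier* of $u$.

For a smooth system this relation is the nonsingular form of the maximum principle.

**Proposition 2.2.** *If $u$ is exposed with multiplier $\phi$, then for every $v\in V_\rho$*
$$\|u-v\|^2\le4\|\phi\|\,\|x_u-x_v\|.$$
*Consequently, $\operatorname{dist}(u,U)^2\le4\|\phi\|\,e(U)$ for every $U\subset V_\rho$.*

*Proof.* Since $\|v\|\le\|u\|$, we have
$$\|u-v\|^2\le2\langle u,u-v\rangle=2\langle\phi,T_u(u-v)\rangle.$$
It remains to apply (2.4). ∎

An *arc* means a set homeomorphic to $[0,1]$.

**Proposition 2.3.** *If $\operatorname{rank}T(x)\le1$ for all $x\in Z_\rho$, then $Z_\rho$ is a point or an arc.*

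*Proof.* If $T(x)=0$ for some $x\in Z_\rho$, then $Z_\rho=\{x\}$ by (2.4). Otherwise $Z_\rho$ has more than one point, and the range of $T(x)$ is a line $\mathbb Rb_x$ depending continuously on $x$.

For distinct $y,z\in Z_\rho$, the vector $z-y$ makes an angle less than $\pi/4$ with the line $\mathbb Rb_y$. Therefore $\langle\cdot,b_x\rangle$ is injective on a compact neighbourhood of $x$ in $Z_\rho$, and embeds it in $\mathbb R$. By Proposition 2.1, each point of $Z_\rho$ then has an open neighbourhood homeomorphic to a nondegenerate interval. So $Z_\rho$ is a compact connected one-dimensional manifold, possibly with boundary, that is, an arc or a circle.

Let $x$ be the trajectory of the zero control. The function $y\mapsto\langle y-x,b_x\rangle$ does not vanish on $Z_\rho\setminus\{x\}$, and by (2.5) it takes both signs. Thus removing $x$ disconnects $Z_\rho$, which excludes the circle. ∎

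For $E=[0,1]^k$, let $\Gamma_N$ be the partition into $N^k$ equal cubes, and let $P_N$ be the operator of averaging over its cells.

**Proposition 2.4.** *For every $u\in L_2([0,1]^k;\mathbb R^m)$ and $N\ge1$,*
$$\|u-P_Nu\|^2+\|u-P_{N+1}u\|^2\ge\frac{\|u-P_1u\|^2}{N(N+1)}.$$

*Proof.* We may assume that $m=1$ and $P_1u=0$.

First let $k=1$. Let $g=P_Ng$ have mean zero and values $g_1,\dots,g_N$, and put $d_i=g_{i+1}-g_i$. The point $i/N$ divides a cell of $\Gamma_{N+1}$ in the ratio $i:(N-i)$, so
$$\|g-P_{N+1}g\|^2=\sum_{i=1}^{N-1}\frac{i(N-i)}{N^2(N+1)}\,d_i^2.$$
On the other hand,
$$\|g\|^2=\frac1{N^2}\sum_{a<b}(g_b-g_a)^2\le\frac1{N^2}\sum_{a<b}(b-a)\sum_{a\le i<b}d_i^2=\frac1{2N}\sum_{i=1}^{N-1}i(N-i)d_i^2.$$
Hence $\|P_{N+1}g\|^2\le\big(1-\frac2{N(N+1)}\big)\|g\|^2$. So, on functions of mean zero, $P_{N+1}P_N$ has norm at most
$$\tau=1-\frac1{N(N+1)}.$$

The same bound holds for every $k$. Indeed, the $k$-dimensional operator is a tensor power of the one-dimensional one, which fixes the constants and preserves their orthogonal complement.

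Put $S=\|P_Nu\|^2+\|P_{N+1}u\|^2$. Then
$$S=\langle u,P_Nu+P_{N+1}u\rangle\le\|u\|\sqrt{(1+\tau)S}.$$
The left-hand side of the required inequality therefore equals $2\|u\|^2-S\ge(1-\tau)\|u\|^2$. ∎

A *finite $\Delta$-partition* $\Gamma=\{E_i\}$ is a partition of $E$ into finitely many measurable sets of diameter at most $\Delta$. Let $V^\Gamma$ be the set of controls in $V_\rho$ that are constant on each $E_i$. For $A\subset\mathbb R^m$, let $V(A)$ be the set of controls in $V_\rho$ with values in $A$.

**Proposition 2.5.** *For all $R,\eta>0$ there is $\Delta_0>0$ with the following property. Let $\Gamma=\{E_i\}$ be a finite $\Delta$-partition with $\Delta\le\Delta_0$, and let $0\in A\subset\mathbb R^m$. Let $\zeta_i$ be random vectors taking finitely many values in $A$, such that*

$$|\zeta_i|\le R,\qquad\sum_i\mu(E_i)\,\mathbb E|\zeta_i|^2\le\rho^2. \tag{2.6}$$

*Let $w=\mathbb E\zeta_i$ on $E_i$. Then for every $x\in Z_\rho$ there is $v\in V^\Gamma\cap V(A)$ with $\|T(x)(v-w)\|\le\eta$.*

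*Proof.* Fix $p\in(0,1)$ with $pL\rho\le\eta/2$. Independently on each cell, set $v=0$ with probability $p$, and otherwise let $v$ be a sample of $\zeta_i$. Then
$$\mathbb Ev=(1-p)w,\qquad \|w\|\le\rho,\qquad \mathbb E\|v\|^2\le(1-p)\rho^2.$$
Since $\mu(E_i)\le\Delta^k$, independence and the Cauchy–Schwarz inequality on each cell give
$$\operatorname{Var}\|v\|^2\le R^4\mu(E)\Delta^k,\qquad \mathbb E\|T(x)(v-\mathbb Ev)\|^2\le R^2L^2\Delta^k.$$
For small $\Delta$, Chebyshev's inequality yields a realization with $\|v\|\le\rho$ and $\|T(x)(v-\mathbb Ev)\|\le\eta/2$. ∎

## 3. Saturation of the Approximation of the Set of Trajectories

Let $\Lambda=\{0,\delta,2\delta,\dots,\alpha\}$, and let $S_\sigma$ be a finite $\sigma$-net on the unit sphere of $\mathbb R^m$. The finite set of controls used in [5] is
$$V_\rho^{\alpha,\Gamma,\Lambda,\sigma}=V^\Gamma\cap V(\Lambda S_\sigma),\qquad \Lambda S_\sigma=\{rb:r\in\Lambda,\ b\in S_\sigma\}.$$
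Its error is at least $e(V^\Gamma)$ and at least $e(V(\Lambda S_\sigma))$. Both quantities will be bounded from below by Proposition 2.2. The next theorem supplies the exposed controls needed for this.

**Theorem 3.1.** *Let $U\subset V_\rho$ be a nonempty closed convex set with $Z(U)\ne Z_\rho$. Then there is an exposed control $u$ with $x_u\notin Z(U)$.*

*Proof.* The sets $H(x,U)$ are convex and compact. The function
$$\psi(x)=\operatorname{dist}(x,H(x,U))$$
is continuous by (2.3), and vanishes exactly on $Z(U)$. Let $x=x_u$ maximize $\psi$ on $Z_\rho$. Then $\psi(x)>0$, so $x\notin Z(U)$. We prove that $u$ is exposed.

Let $H(x,w)$, $w\in U$, be the point of $H(x,U)$ nearest to $x$. Consider the unit vector

$$\nu=\frac{x-H(x,w)}{\psi(x)}=\frac{T_u(u-w)}{\psi(x)}. \tag{3.1}$$

By convexity, $\langle\nu,x-H(x,w')\rangle\ge\psi(x)$ for all $w'\in U$. Together with (2.3), this gives, for every $y$,
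$$\psi(y)\ge\inf_{w'\in U}\langle\nu,y-H(y,w')\rangle\ge\psi(x)+\langle\nu,y-x\rangle-q\|y-x\|.$$
For $y\in Z_\rho\setminus\{x\}$ we have $\psi(y)\le\psi(x)$. Hence the angle between $\nu$ and $y-x$ is at least $\arccos q$.

By Proposition 2.1, every nonzero vector of the convex set $D=T_u(V_\rho-u)$ makes with $\nu$ an angle of at least
$$\omega=\arccos q-\arcsin q.$$
The first inequality in (2.2) gives $0<\omega\le\pi/2$. Thus $D$ does not meet the open convex cone of nonzero vectors making an angle less than $\omega$ with $\nu$.

Since $0\in D$, the separation theorem gives $\phi$ such that
$$\langle\phi,\nu\rangle>0,\qquad\langle T_u^*\phi,v-u\rangle\le0\quad\text{for all }v\in V_\rho.$$
By (3.1), $\nu$ lies in the range of $T_u$, so the first inequality implies $T_u^*\phi\ne0$. The second then implies $u=\rho T_u^*\phi/\|T_u^*\phi\|$. ∎

In particular, if $Z_\rho$ is not a point, the closed convex hull of the exposed controls generates all trajectories.

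**Theorem 3.2.** *Let $E=[0,1]^k$ and $e_N=e(V^{\Gamma_N})$. Either constant controls generate all of $Z_\rho$, and then $e_N=0$ for all $N$, or there is $c>0$ such that*

$$e_N+e_{N+1}\ge\frac{c}{N^2}\qquad\text{for every }N\ge1. \tag{3.2}$$

*If the operators $T(x)^*$, $x\in Z_\rho$, are uniformly bounded from $L_2$ to the Sobolev space $H^2(E;\mathbb R^m)$, then also $e_N\le CN^{-2}$.*

*Proof.* Suppose that $Z(V^{\Gamma_1})\ne Z_\rho$. Theorem 3.1 gives a nonconstant exposed control $u$, with a multiplier $\phi$. By Propositions 2.2 and 2.4,
$$e_N+e_{N+1}\ge\frac{\|u-P_1u\|^2}{4\|\phi\|\,N(N+1)}.$$
This proves (3.2).

For the upper estimate, compare the support functions of the compact convex sets $T(x)V_\rho$ and $T(x)V^{\Gamma_N}$. By (2.4),
$$e_N\le\frac\rho{1-q}\sup\big\{\|g\|-\|P_Ng\|:\ g=T(x)^*\phi,\ x\in Z_\rho,\ \|\phi\|\le1\big\}.$$
For $g\ne0$, the Poincaré inequality on the cells and the interpolation inequality $\|\nabla g\|^2\le C_1\|g\|\,\|g\|_{H^2}$ give
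$$\|g\|-\|P_Ng\|\le\frac{\|g-P_Ng\|^2}{\|g\|}\le\frac{C_2}{N^2}\|g\|_{H^2}.\qquad∎$$

Now $E$ is again an arbitrary compact set of positive measure, and we turn to the values of the controls.

**Theorem 3.3.** *Suppose that $Z_\rho$ is neither a point nor an arc. Then there is $c>0$ such that*

$$e(V(A))\ge\frac c{Q^2} \tag{3.3}$$

*for every $Q\ge1$ and every set $A\subset\mathbb R^m$ of at most $Q$ points, and*

$$e(V(\delta\mathbb Z^m))\ge c\,\delta^2\qquad\text{for every }\delta\in(0,1]. \tag{3.4}$$

*Proof.* We find an exposed control at which the rank of $T$ is at least two and include it in a Lipschitz curve of exposed controls. We then show that such a curve cannot stay close to $V(A)$.

**Step 1.** We construct an exposed control $u_*$ with $\operatorname{rank}T_{u_*}\ge2$.

By (2.4), the controls generating $x_u$ form the set $V_\rho\cap(u+\ker T_u)$. Call $u$ *reduced* if $u\perp\ker T_u$. Every trajectory has a reduced control $u$, and all its other controls lie within the distance
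$$d(u)=(\rho^2-\|u\|^2)^{1/2}$$
of $u$. Let $s_1(u)\ge s_2(u)\ge\dots$ be the singular values of $T_u$. Recall that $|s_2(u)-s_2(v)|\le\|T_u-T_v\|$. Using (2.2), fix $\beta\in(\vartheta,1)$.

We claim that for every reduced $u$ with $s_2(u)>0$ there is a reduced $u'$ such that

$$d(u')\le\beta d(u),\qquad\|u'-u\|\le2d(u),\qquad s_2(u')\ge\Big(1-\frac{\vartheta d(u)}\rho\Big)s_2(u). \tag{3.5}$$

Write $d=d(u)$ and $s_i=s_i(u)$. If $d=0$, take $u'=u$. Otherwise let $g_1,g_2,\dots$ be orthonormal right singular vectors for the positive singular values of $T_u$. Their closed span contains $u$. Choose $j\ge2$ with $s_j>0$ such that
$$\|u-\Pi u\|\le(\beta-\vartheta)d,$$
where $\Pi$ is the orthogonal projection onto the span of $g_1,\dots,g_j$. If the rank is finite, $j$ can be taken equal to it.

Choose the sign of $g_j$ so that $\langle u,g_j\rangle\ge0$. Then $v=u+hg_j$ has norm $\rho$ for some $h\in(0,d]$. By (2.3) and (2.4),

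$$\|T_v-T_u\|\le\frac{q_2}\rho\cdot\frac{hs_j}{1-q}\le\frac{\vartheta d}\rho\,s_j. \tag{3.6}$$

We have $\Pi v=T_u^*\phi$ for some $\phi$ with $\|\phi\|\le\rho/s_j$. Hence
$$\|v-T_v^*\phi\|\le\|v-\Pi v\|+\|T_u-T_v\|\,\|\phi\|\le\beta d.$$
Let $u'$ be the orthogonal projection of $v$ onto the closure of the range of $T_v^*$. This is the reduced control of $x_v$, and $d(u')=\|v-u'\|\le\beta d$. Also $\|u'-u\|\le h+\beta d\le2d$. Since $T_{u'}=T_v$ and $s_j\le s_2$, the last inequality in (3.5) follows from (3.6). The claim is proved.

By Proposition 2.3 there is a reduced control $u^0$ with $s_2(u^0)>0$. Iterating (3.5), we obtain reduced controls $u^i$ with $d(u^i)\le\beta^i\rho$. They converge in norm to a control $u^\infty$, and
$$\|u^\infty\|=\rho,\qquad s_2(u^\infty)\ge s_2(u^0)\prod_{i\ge0}(1-\vartheta\beta^i)>0.$$

Choose $r\in(0,\rho)$ such that $s_2(v)>0$ whenever $v\in V_\rho$ and $\|v-u^\infty\|<r$. Put
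$$U=\{v\in V_\rho:\langle v,u^\infty\rangle\le\rho^2-r^2/2\}.$$
This closed convex set contains $0$ and does not contain $u^\infty$. All controls generating $x_{u^i}$ lie within $d(u^i)$ of $u^i$, so for large $i$ none of them belongs to $U$. Thus $Z(U)\ne Z_\rho$.

Theorem 3.1 gives an exposed control $u_*\notin U$. It satisfies $\|u_*-u^\infty\|<r$, and hence $s_2(u_*)>0$.

**Step 2.** We include $u_*$ in a nonconstant Lipschitz curve of exposed controls with bounded multipliers.

Let $\phi_*$ be a multiplier of $u_*$. By Step 1 there is a unit vector $z$ with $T_{u_*}^*z\notin\mathbb Ru_*$. Denote
$$R=2\|\phi_*\|+2,\qquad M=\frac{q_2^2R^2}{2\rho^2(1-q)}.$$
For $\theta\in[0,1]$ put
$$\chi_\theta(u)=2\phi_*+\theta z-M(x_u-x_{u_*}),\qquad G_\theta(u)=u-T_u^*\chi_\theta(u).$$
Choose $r_1>0$ so small that $M\|x_u-x_{u_*}\|\le1$ on
$$B=\{u\in V_\rho:\|u-u_*\|\le r_1\}.$$
On $B$ we have $\|\chi_\theta\|\le R$, and $G_\theta$ is Lipschitz. Moreover,
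$$G_\theta(u)-G_\theta(v)=u-v+MT_u^*(x_u-x_v)-(T_u-T_v)^*\chi_\theta(v).$$
Therefore (2.3), (2.5) and the choice of $M$ give, for $u,v\in B$,

$$\begin{aligned}\langle G_\theta(u)-G_\theta(v),u-v\rangle&\ge\|u-v\|^2+M(1-q)\|x_u-x_v\|^2-\frac{q_2R}\rho\|x_u-x_v\|\,\|u-v\|\\&\ge\tfrac12\|u-v\|^2.\end{aligned} \tag{3.7}$$

We now use the standard argument for strongly monotone variational inequalities (cf. [14]). By (3.7), the map $u\mapsto\operatorname{proj}_B(u-tG_\theta(u))$ is a contraction of $B$ for small $t>0$. Its fixed point $u_\theta$ is the unique element of $B$ satisfying

$$\langle G_\theta(u_\theta),v-u_\theta\rangle\ge0\qquad\text{for all }v\in B. \tag{3.8}$$

Since $G_0(u_*)=-u_*$, we have $u_0=u_*$. Add the inequalities (3.8) for $\theta$ and $\theta'$, tested with $u_{\theta'}$ and $u_\theta$ respectively. By (3.7),
$$\|u_\theta-u_{\theta'}\|\le2L|\theta-\theta'|.$$
Hence there is $\theta_0>0$ such that $\|u_\theta-u_*\|<r_1$ and $G_\theta(u_\theta)\ne0$ for $0\le\theta\le\theta_0$.

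For these $\theta$, inequality (3.8) extends by convexity to all $v\in V_\rho$. It follows that $\|u_\theta\|=\rho$ and $G_\theta(u_\theta)=-\tau_\theta u_\theta$ with $\tau_\theta>0$. Thus
$$(1+\tau_\theta)u_\theta=T_{u_\theta}^*\chi_\theta(u_\theta),$$
and $u_\theta$ is exposed with a multiplier of norm at most $R$.

Finally, $u_{\theta_0}\ne u_*$. Otherwise $(1+\tau_{\theta_0})u_*=2u_*+\theta_0T_{u_*}^*z$, contrary to the choice of $z$.

**Step 3.** We use the device of Modica and Mortola [15] of passing to a primitive.

Rescale the parameter of the curve to $[0,1]$, and let $L_0$ be its Lipschitz constant. Choose a scalar coordinate $y_\theta$ of $u_\theta$ with $y_0\ne y_1$ in $L_2$. Let $A'\subset\mathbb R$ be the corresponding coordinate projection of $A$, where $A$ is a nonempty finite set or $A=\delta\mathbb Z^m$. Put
$$a(t)=\operatorname{dist}(t,A'),\qquad F(t)=\int_0^ta(t')\,dt'.$$
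Proposition 2.2 gives, for every $\theta$,
$$\|a(y_\theta)\|^2\le\operatorname{dist}(u_\theta,V(A))^2\le4R\,e(V(A)).$$
Since $a$ is $1$-Lipschitz,
$$|F(t')-F(t)|\le a(t)|t'-t|+\tfrac12|t'-t|^2.$$
Apply this to $y_{i/J}(s)$ and $y_{(i+1)/J}(s)$, integrate over $E$, and sum over $i=0,\dots,J-1$. The quadratic terms contribute at most $L_0^2/(2J)$. Letting $J\to\infty$, we obtain

$$\int_E|F(y_1(s))-F(y_0(s))|\,ds\le2L_0\sqrt{R\,e(V(A))}. \tag{3.9}$$

If $A'$ has at most $Q$ points, the set $\{a\le t\}$ has measure at most $2Qt$. So for an interval $I$ of length $l$,

$$\int_Ia(t)\,dt\ge\int_0^\infty(l-2Qt)_+\,dt=\frac{l^2}{4Q}. \tag{3.10}$$

From (3.9) and (3.10),
$$e(V(A))\ge\frac{\|y_1-y_0\|^4}{64RL_0^2\,Q^2},$$
which is (3.3).

If $A'=\delta\mathbb Z$, at most $l/\delta+2$ of its points are nearest to a point of $I$. For $\delta\le1$, (3.10) then gives $\int_Ia\ge\delta l^2/(4l+8)$. The left-hand side of (3.9) is therefore at least
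$$\delta\int_E\frac{|y_1(s)-y_0(s)|^2}{4|y_1(s)-y_0(s)|+8}\,ds.$$
This integral is positive and independent of $\delta$, which proves (3.4). ∎

For $m=1$ we have $\Lambda S_\sigma\subset\delta\mathbb Z$. Also, only two constant controls have norm $\rho$, so the curve from Step 2 contains a nonconstant exposed control.

Consequently, let $m=1$, $E=[0,1]^k$, and let $Z_\rho$ be neither a point nor an arc. Then there is $c>0$ such that, for every $N$, one of the partitions $\Gamma\in\{\Gamma_N,\Gamma_{N+1}\}$ satisfies
$$e\big(V_\rho^{\alpha,\Gamma,\Lambda,\sigma}\big)\ge c\,(N^{-2}+\delta^2)\qquad\text{for all }\alpha,\ \sigma\text{ and }\delta\le1.$$

The next theorem gives the corresponding upper estimates for the values.

**Theorem 3.4.** *(a) For every $\varepsilon>0$ there are $\alpha_*(\varepsilon)>0$ and $\Delta_*(\varepsilon)>0$ such that*
$$e\big(V_\rho^{\alpha,\Gamma,\Lambda,\sigma}\big)\le\varepsilon+\frac L{1-q}\Big(\frac{\mu(E)}{4\rho}\,\delta^2+\frac\rho2\,\sigma^2\Big)$$
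*for all $\alpha\ge\alpha_*(\varepsilon)$, all $\delta,\sigma\in(0,1]$, and every finite $\Delta$-partition $\Gamma$ with $\Delta\le\Delta_*(\varepsilon)$.*

*(b) For every $\delta>0$,*
$$e(V(\delta\mathbb Z^m))\le\frac{Lm\mu(E)}{4\rho(1-q)}\,\delta^2.$$

*(c) If $K_2$ is bounded, there is $C$ such that for every $Q\ge1$ some set $A\subset\mathbb R^m$ of at most $Q$ points satisfies $e(V(A))\le CQ^{-2/m}$.*

*Proof.* Fix $\varepsilon>0$. Continuous controls are dense in $V_\rho$, so finitely many of them generate an $\varepsilon/2$-net of $Z_\rho$. Let $\alpha_*(\varepsilon)>0$ bound their uniform norms.

Let $u$ be one of these controls. Let $\bar u$ equal the average $\bar u_i$ of $u$ on each cell $E_i$, with $\bar u_i=0$ on null cells. Then $\|\bar u\|\le\rho$ and $|\bar u_i|\le\alpha_*(\varepsilon)$. Moreover, $\|u-\bar u\|\to0$ as $\Delta\to0$, uniformly over the partitions.

In each case we choose a number $a>0$ and put
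$$t=\big(1-a\mu(E)/\rho^2\big)_+^{1/2},\qquad\text{so that}\qquad 1-t\le a\mu(E)/\rho^2.$$
We then construct random vectors $\zeta_i$ with the permitted values, bounded by a number $R$ independent of $\Gamma$, such that

$$\mathbb E|\zeta_i|^2\le t^2|\bar u_i|^2+a. \tag{3.11}$$

If $t=0$, we take $\zeta_i=0$. Condition (2.6) then holds. Let $w=\mathbb E\zeta_i$ on $E_i$. By (2.4) and Proposition 2.5, there is $v\in V^\Gamma$ with the permitted values and

$$\|x_u-x_v\|\le\frac\varepsilon2+\frac{\|T_u(\bar u-w)\|}{1-q}, \tag{3.12}$$

provided that $\Delta$ is below a bound depending only on $\varepsilon$, $R$ and the system.

(a) Take $a=\delta^2/4$. The number $t|\bar u_i|$ is the mean of a random variable $r_i$ supported on two adjacent points of $\Lambda$, with variance at most $a$.

The support function of $S_\sigma$ is at least $1-\sigma^2/2$ on the unit sphere. So the convex hull of $S_\sigma$ contains the ball of that radius. For $\bar u_i\ne0$, choose a random vector $b_i\in S_\sigma$, independent of $r_i$, with mean $(1-\sigma^2/2)\bar u_i/|\bar u_i|$. Put $\zeta_i=r_ib_i$. For $\bar u_i=0$, put $\zeta_i=0$.

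Then (3.11) holds, we may take $R=\alpha_*(\varepsilon)+1$, and $w=t(1-\sigma^2/2)\bar u$. Since
$$\|\bar u-w\|\le\rho\,(1-t+\sigma^2/2),$$
the assertion follows from (3.12).

(b) Take $a=m\delta^2/4$. Round each coordinate of $t\bar u_i$ at random to the adjacent points of $\delta\mathbb Z$, preserving its mean. Then (3.11) holds and $w=t\bar u$. Apply (3.12) and let $\varepsilon\to0$.

(c) For an integer $J\ge0$ put
$$A_j=\big(8^j2^{-J}\mathbb Z^m\big)\cap[-4^j,4^j]^m,\qquad A=\bigcup_{j=0}^JA_j,\qquad a=16m\,4^{-J}.$$
The set $A_j$ has $(2^{J-j+1}+1)^m$ points, so $A$ has at most $2\cdot3^m2^{mJ}$ points. Let
$$w_i=\frac{t\bar u_i}{1+a|\bar u_i|}.$$
Then $|w_i|\le1/a\le4^J$. Take the least $j\ge0$ with $|w_i|\le4^j$, and round $w_i$ to $A_j$ as in (b). The variance of the resulting vector $\zeta_i$ is at most
$$\frac m4\,64^j4^{-J}=a\,64^{j-1}\le a(1+|w_i|^3).$$
Hence
$$\mathbb E|\zeta_i|^2\le|w_i|^2(1+a|w_i|)+a\le t^2|\bar u_i|^2+a,$$
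which is (3.11).

Further, $|\bar u-w|\le(1-t)|\bar u|+a|\bar u|^2$, so $\|\bar u-w\|_{L_1}\le C_1a$. Since $K_2$ is bounded, the operators $T_u$ are uniformly bounded from $L_1$ to $L_2$. Letting $\varepsilon\to0$ in (3.12), we obtain $e(V(A))\le C_24^{-J}$.

For $Q\ge2\cdot3^m$, take the largest $J$ with $2\cdot3^m2^{mJ}\le Q$. For smaller $Q$, take $A=\{0\}$ and enlarge $C$. ∎

We finish with examples. In all of them $E=[0,1]$, $\lambda=\rho=1$ and $f=K_1=0$.

*The nonlinear case does not reduce to a convex one.* Let $m=1$, $n=2$, and
$$K_2=\big(1,\ p(x_1)\operatorname{sign}(2s-1)\big)^{\mathsf T},\qquad p(a)=\tfrac13\big(\tfrac14-|a-\tfrac12|\big)_+.$$
Conditions 2.A–2.D hold. The trajectories are the constants $(a,p(a)b)$ with $a^2+b^2\le1$, which form a nonconvex set: a segment with a bulge. The rank of $T$ is one near the zero trajectory and near both ends. Theorem 3.3 nevertheless applies.

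*Two consecutive partitions are needed in (3.2).* For the scalar system $x=\int_0^{1/2}u(s)\,ds$ we have $e_1>0$, but $e_N=0$ for all even $N$.

*Arcs must be excluded in Theorem 3.3.* For the scalar system $x=\int_0^1u(s)\,ds$, the set $Z_\rho=[-1,1]$ is generated by controls with the two values $\pm1$.

*The order $\sigma^2$ is sharp.* Consider the last system with $n=m\ge2$, so that $Z_\rho$ is the unit ball. Suppose that a unit vector $b$ has distance exactly $\sigma\le1$ from $S_\sigma$. Then $\langle x_v,b\rangle\le1-\sigma^2/2$ for all $v\in V(\Lambda S_\sigma)$, so the error is at least $\sigma^2/2$.

*The order $Q^{-2/m}$ is sharp.* Let $n=m$ and $x=P_2u$. Every control of norm one that is constant on both halves of $E$ is exposed and is its own multiplier. Its value $b$ on the first half can be any point of the unit ball. If $A$ has $Q$ points, comparison of volumes gives such a $b$ with $\operatorname{dist}(b,A)\ge Q^{-1/m}$. By Proposition 2.2, $e(V(A))\ge Q^{-2/m}/8$.

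## 4. Conclusions

Under Conditions 2.A–2.D, the rounding errors in the method of [5] are of second order. If the set of trajectories is neither a point nor an arc, the lattice of values with step $\delta$ has error of exact order $\delta^2$. If, in addition, the control is scalar and $K_2$ is bounded, the best $Q$ values give an error of exact order $Q^{-2}$. On a cube, uniform partitions cannot give the error $o(\Delta^2)$ unless constant controls generate all trajectories. Since the lower bounds concern each individual system, no additional smoothness of the data can remove them.

The constants in the lower bounds depend on the system, and no uniform value is claimed. The proofs use both inequalities in (2.2). Whether the saturation theorems remain valid under the single condition $q<1$ is not settled here.
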